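# Exact debiasing at every noise level in polynomial models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-flat volume measures can cancel the leading bias of a posterior mean, but the measure that does so on noiseless mocks differs from the one that does so on real data. We ask whether one data-dependent measure can be exactly unbiased at every noise level. We consider models polynomial in $N$ parameters, fitted to $d$ data whose Gaussian noise covariance is known up to its amplitude. For generic models, such a measure exists, with a mean of finite variance, if and only if $d\ge 2N$ in degree two and $d\ge 2N+1$ in higher degree. Below this threshold, at large data volume $n$ and bounded mean squared error, the best uniform bias on a regular parameter ball is $e^{-\Theta(n)}$ if $d>N$ and $\Theta(1/n)$ if $d=N$. For every polynomial model with $d\ge 2N+2$, generic or not, a finite-variance unbiased mean at one noise level implies the existence of one for all levels at once, which asymptotically attains the Cramér–Rao bound. The main tool is an extension theorem for harmonic polynomials in high codimension.

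## 1 Introduction

A debiasing prescription is usually tested on one kind of data and used on another. The tests feed a noiseless prediction back into the likelihood, so that any displacement of the posterior mean comes from marginalisation alone. Real data are noisy. For a linear model the distinction is harmless. For a nonlinear model, the noise generates a bias of its own.

Motivated by volume projection effects in galaxy clustering, Reeves, Zhang and Zheng [1] computed both biases at first order in the inverse data volume $1/n$. They proposed to cancel them with volume measures that depend on the posterior mode. Since the two biases differ, they are led to one measure for real data and to another, hybrid, measure for their noiseless mocks. The measure that is validated is therefore not the one meant for use. This suggests the following question. *Is there a single measure whose mean is unbiased whatever the actual noise level, and can it be unbiased exactly?*

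Most earlier work is asymptotic. The leading bias of the mode is classical [2]. Priors that cancel the leading bias of the mean go back to Hartigan [3]; see refs. [4,5] for recent treatments, ref. [6] for many nuisance parameters, and ref. [7] for current practice in cosmology. For known covariance, the bias can be reduced to any finite order [8]. Exact unbiasedness at a known noise level amounts to inverting the heat equation [9] and forces analyticity [10]. For unknown variance, ref. [11] obtains exact estimators by turning replicated measurements into imaginary noise. We assume no replicates. Algebraic methods entered the study of unbiased estimation with Kagan and Palamodov [12].

Our main results concern polynomial models with $N$ parameters, $d$ data and Gaussian noise. Theorem 1 covers every such model with $d\ge2N+2$. It shows that if finite-variance exact debiasing is possible at one noise level, then it is possible at all levels at once, with asymptotically minimal variance. Theorem 2 finds the sharp threshold in $d$ for generic models, and the order of the best achievable bias below it.

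Both rest on extending polynomials from the model variety to *harmonic* polynomials of the data. For boundaries of bounded domains this is expected to be exceptional: Khavinson and Shapiro [13] conjectured that only ellipsoids allow it, and ref. [14] treats the planar case. We find that it is always possible on a smooth model variety of dimension at most $d/2-1$. The ingredients are classical, namely Whittaker's functions of null linear forms [15] and generic projection. To our knowledge, the extension theorem and its statistical consequences are new.

The paper is organised as follows. Sec. 2 sets up the problem and works through a toy model. Sec. 3 contains the main results. Sec. 4 treats the simplified galaxy power spectrum of ref. [1], and sec. 5 concludes. The appendices prove Theorem 2.

**Notations and conventions.** Repeated indices are summed. The product $u\cdot v=u_av_a$ is bilinear, also on complex vectors, while $|u|$ is the Hermitian norm. Dimensions of varieties are complex. A property holds for *generic* models of degree $D$ if it holds outside a proper algebraic subset of the coefficients of models of degree at most $D$. Positive constants $c,C$ do not depend on $n$. Standard algebraic geometry is used as in ref. [16].

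## 2 Inference, at any noise level

**Setup.** Let $m:\mathbb R^N\to\mathbb R^d$ be a non-constant polynomial model, with Jacobian $J$ and Fisher matrix $\mathcal F=J^TJ$ per unit volume. After whitening, the analysis uses
$$\mathcal P(\theta|y)\propto \exp\left(-\tfrac n2|y-m(\theta)|^2\right),$$
while the data are actually
$$y=m(\theta)+\sqrt{\lambda/n}\;z,\qquad z\sim\mathcal N(0,1_d).\tag{2.1}$$
Real data have noise level $\lambda=1$ and noiseless mocks have $\lambda=0$. Other values describe averaged mocks or a wrongly normalised covariance. We write $\langle\cdot\rangle_{\theta,\lambda}$ for the sample average under eq. (2.1).

**Measures and estimators.** A measure is $\mathcal M=w(\theta;y)\,d^N\theta$ with $w>0$. It may depend on $y$ and $n$, but not on $\lambda$. Its posterior mean $T(y)=\mathbb E_{\mathcal P,\mathcal M}[\theta]$ is an estimator. Conversely, if the flat mean $\bar\theta(y)$ exists, any estimator $T$ is the mean under
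$$w(\theta;y)=\frac{\mathcal P\big(\theta+\bar\theta(y)-T(y)\,\big|\,y\big)}{\mathcal P(\theta|y)}.\tag{2.2}$$
This measure translates the posterior without changing its shape, like the post-debiasing correction of ref. [1].

All flat moments exist when $|\theta|$ is bounded by a power of $2+|m(\theta)|$. This holds if $\theta$ is a polynomial in $m(\theta)$. It also holds for generic models with $d\ge N$, whose leading forms have no common nonzero root. We can therefore work with estimators. We call $T$ *exact* if it has finite variance and
$$\langle T\rangle_{\theta,\lambda}=\theta\qquad\text{for all }\theta\in\mathbb R^N,\ \lambda\ge0 .$$

**Leading order.** This paragraph is formal and serves only as motivation. Set
$$a_\alpha=\mathcal F^{-1}_{\alpha\mu}\mathcal F^{-1}_{\nu\rho}\,\partial_\nu m\cdot\partial_{\mu\rho}m,\qquad b_\alpha=\mathcal F^{-1}_{\alpha\mu}\mathcal F^{-1}_{\nu\rho}\,\partial_\mu m\cdot\partial_{\nu\rho}m .$$
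The flat mean has bias $-(a+b/2)/n$ at $\lambda=0$ and $-(a+b)/n$ at $\lambda=1$ [1]. A smooth weight that sees the data only through the mode shifts both by the same amount. For example, the Hessian weight $\sqrt{\det\mathcal H}$ of ref. [1] shifts them by $(a+b/2)/n$. (We obtain this by direct differentiation; ref. [1] quotes $(a+b)/n$.) To cancel both, the measure must read the noise level from the $d-N$ residuals.

### 2.1 One, two and three data: a toy model

Take $N=1$, $\alpha>0$, and
$$m_1=\theta+\alpha\theta^3,\qquad m_2=\theta^2,\qquad m_3=\theta^5 .$$

If only $y_1$ is observed, passing the noiseless test forces $T=m_1^{-1}(y_1)$. On real data its leading bias is $-3\alpha\theta/[n(1+3\alpha\theta^2)^3]$.

If $y_1$ and $y_2$ are observed, solve $m_1(\hat\theta)+i\,m_2(\hat\theta)=y_1+iy_2$ for the root near the real axis. Then $\operatorname{Re}\hat\theta$ is harmonic near the model curve. By the mean value property, only large noise excursions can bias it. Some bias must nevertheless remain, as Lemma 1 below shows, because the complex points $\theta=\pm i/\sqrt\alpha$ give the same prediction.

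The third datum separates these two points. The polynomial
$$T(y)=y_1-\alpha y_1y_2+\alpha^2y_3$$
satisfies $T(m(\theta))=\theta$, and its average does not depend on $\lambda$. It is exact.

### 2.2 Harmonic estimators and analytic continuation

The mean value property gives a sufficient condition. A polynomial map $T$ is exact, for every $n$, if
$$\nabla^2T=0,\qquad T(m(\theta))=\theta .\tag{2.3}$$
We call such a map a *harmonic inverse* of $m$. It remains unbiased under any spherically symmetric noise with enough moments. Complex coefficients are harmless, since we can take their real parts.

Necessary conditions come from the following standard fact, cf. ref. [10].

**Lemma 1.** *If $\langle|T-\theta_0|^2\rangle_{\theta_0,1}=s^2<\infty$ for some $\theta_0$, then the average $g(x)$ of $T(x+z/\sqrt n)$ extends to an entire map on $\mathbb C^d$, and*
$$|g(x)-\theta_0|\le s\,e^{n|x-m(\theta_0)|^2/2}.$$

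*Proof.* With $u=\sqrt n\,(x-m(\theta_0))$, a change of Gaussian density gives
$$g(x)-\theta_0=\big\langle (T-\theta_0)\,e^{u\cdot z-u\cdot u/2}\big\rangle_{\theta_0,1}.$$
The exponential is an entire function of $u\in\mathbb C^d$ with values in $L^2$, of norm $e^{|u|^2/2}$. Apply Cauchy–Schwarz. ∎

## 3 Exact parameter estimation

### 3.1 Null compression

Let $V\subset\mathbb C^d$ be the Zariski closure of $m(\mathbb C^N)$, let $r\le N$ be its dimension, and let $\mathbb C[V]$ be the ring of polynomials restricted to $V$. In this subsection we assume $d\ge2r+2$.

A *null compression* is a complex $(r+1)\times d$ matrix $A$ of full rank with $AA^T=0$. One example is $(Ay)_j=y_{2j-1}+iy_{2j}$. For every polynomial $p$, the function $p(Ay)$ is harmonic, since its Laplacian is $(AA^T)_{jk}\,\partial_j\partial_kp$. Let $\mathcal R_A\subset\mathbb C[V]$ be the ring of restrictions of these functions, and let $Q=\{v:v\cdot v=0\}$.

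**Lemma 2.** *Let $Z\subset\mathbb C^d$ be an algebraic cone with $\dim Z\le r+1$ and $\dim(Z\cap Q)\le r$. Then $Z\cap\ker A=\{0\}$ for a dense set of null compressions $A$.*

*Proof.* Let $O_d$ be the complex orthogonal group and fix one null compression $A_0$. By Witt's theorem, every null compression is $A_0o$ for some $o\in O_d$. Also by Witt's theorem, $O_d$ has two orbits $X$ on $\mathbb P^{d-1}$: the quadric $\mathbb PQ$, of dimension $d-2$, and its complement.

Put $L=\mathbb P(\ker A_0)$, of dimension $d-r-2$. The pairs $(o,v)\in O_d\times(\mathbb PZ\cap X)$ with $ov\in L$ form a set of dimension at most
$$\dim(\mathbb PZ\cap X)+\dim L+\dim O_d-\dim X .$$
The first term is at most $r-1$ on the quadric and at most $r$ on its complement. In both cases the total is at most $\dim O_d-1$. The excluded $o$ therefore lie in a subvariety of lower dimension. ∎

Harmonic polynomials are not closed under multiplication. Nevertheless, their restrictions to $V$ contain whole ideals.

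**Proposition 3.** *Let $x$ be a smooth point of $V$. For a dense set of null compressions $A$, the ring $\mathbb C[V]$ is a finitely generated $\mathcal R_A$-module, and there is $\gamma\in\mathcal R_A$ with*
$$\gamma(x)=1,\qquad \gamma\,\mathbb C[V]\subset\mathcal R_A.\tag{3.1}$$

*Proof.* Let $Z$ be the Zariski closure of $\{t(v-x):t\in\mathbb C,\ v\in V\}$. It is an irreducible cone of dimension at most $r+1$. It contains $V-x$ and, by taking limits of secants, the tangent space $T_xV$.

The cone $Z$ is not contained in $Q$. Indeed, the leading part of $(m(\theta)-x)\cdot(m(\theta)-x)$ is a nonzero sum of squares of real forms. Hence $\dim(Z\cap Q)\le r$, and we choose $A$ as in Lemma 2.

By the Nullstellensatz, $\mathbb C[Z]$ modulo the components of $Ay$ is finite-dimensional. By induction on the degree, homogeneous lifts of a basis generate $\mathbb C[Z]$ over the polynomials in $Ay$. Restricting to $V-x$ and translating shows that $\mathbb C[V]$ is finitely generated over $\mathcal R_A$.

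Let $\mathfrak n\subset\mathcal R_A$ be the ideal generated by the components of $A(y-x)$. Their only common zero on $V$ is $x$. Their differentials span the cotangent space there, because $A$ is injective on $T_xV$. Thus $\mathfrak n\,\mathbb C[V]$ is the maximal ideal of $x$.

Since $\mathcal R_A$ contains the constants, the module $M=\mathbb C[V]/\mathcal R_A$ satisfies $\mathfrak nM=M$. Nakayama's lemma gives $\gamma\in1+\mathfrak n$ with $\gamma M=0$. ∎

### 3.2 The exact measure

**Theorem 1.** *For a polynomial model, the following are equivalent.*

*(i) At $\lambda=1$ and some $n>0$, some estimator has finite variance and is unbiased on a nonempty open set of parameters.*

*(ii) There is a polynomial map $R$ with $R(m(\theta))=\theta$.*

*If $d\ge2N+2$, they are also equivalent to:*

*(iii) The model has a harmonic inverse, and hence an exact measure.*

*When $d\ge 2N+2$ and these conditions hold, there are harmonic inverses $T_n$ such that*
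$$n\operatorname{Cov}_{\theta,\lambda}(T_n)\longrightarrow\lambda\,\mathcal F(\theta)^{-1}\qquad(n\to\infty),\tag{3.2}$$
*uniformly on compact sets of $(\theta,\lambda)$. They can be chosen independent of $n$ if and only if the Jeffreys measure is flat, that is, $\det\mathcal F$ is constant.*

**One noise level.** This step combines known facts. If (ii) holds, we may take $R$ real, and the Wick-ordered polynomial $e^{-\nabla^2/2n}R$ gives (i).

Suppose (i) holds. Lemma 1 and the identity theorem give an entire $g$ with $g\circ m=\mathrm{id}$ on $\mathbb C^N$. Then $m\circ g=\mathrm{id}$ on $m(\mathbb C^N)$. This set is constructible, hence dense in $V$ for the usual topology, so $m\circ g=\mathrm{id}$ on $V$. Thus $m:\mathbb C^N\to V$ is an analytic isomorphism. A morphism of complex varieties that is an analytic isomorphism is an algebraic isomorphism [17, Prop. 9]. This proves (ii).

**All noise levels.** Clearly (iii) implies (ii). Assume (ii) and $d\ge2N+2$. Then $V$ is smooth of dimension $N$, and $\mathbb C[V]=\mathbb C[\theta]$.

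The functions $\gamma$ of Proposition 3, taken over all $x\in V$, have no common zero. By the Nullstellensatz, $1=\sum_j\gamma_jq_j$ for finitely many of them, with $q_j\in\mathbb C[V]$. For any $f\in\mathbb C[V]$, eq. (3.1) gives
$$f=\sum_j\gamma_j(q_jf)=\sum_jp_j(A_jy)\quad\text{on }V,\tag{3.3}$$
and the right-hand side is harmonic. Taking $f=\theta_\mu$ yields a real harmonic inverse $T^0$.

**Normal derivatives.** To control the variance, we need to prescribe the gradient along $V$. Put $B_0=DT^0\circ m$ and $\Pi=1-JB_0$. Since $B_0J=1$, the matrix $\Pi$ is a projector. The module
$$\mathcal W=\{\nu\in\mathbb C[\theta]^d:\ J^T\nu=0\}$$
is the image of $\Pi^T$. It is therefore finitely generated, with fibre $\ker J(\theta)^T$ at each $\theta\in\mathbb C^N$.

We claim that every $\nu\in\mathcal W$ is the gradient along $V$ of a harmonic polynomial vanishing on $V$.

Fix $x=m(\theta)$ and take $A,\gamma$ from Proposition 3. The domain $\mathcal R_A$ has dimension $N$, so it is the coordinate ring of a hypersurface $\{h=0\}\subset\mathbb C^{N+1}$, with $h$ irreducible. By eq. (3.1), $\mathcal R_A[1/\gamma]=\mathbb C[V][1/\gamma]$. The hypersurface is thus smooth at $Ax$, and $\nabla h(Ax)\ne0$. Set $\nu_A=A^T\nabla h(Am)\in\mathcal W$.

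Given $q\in\mathbb C[V]$, write $\gamma q=p(Ay)$ on $V$. The harmonic polynomial $(ph)(Ay)$ vanishes on $V$ and has gradient $q\gamma\nu_A$ there. So the claim holds on the submodule generated by all the $\gamma\nu_A$. By Nakayama's lemma, it remains to show that at each $\theta$ the vectors $\nu_A(\theta)$ span $\ker J(\theta)^T$.

Suppose they do not. Then some $v\notin T_xV$ has $v\cdot\nu_A(\theta)=0$ for all these $A$. Each of them maps the $(N+1)$-dimensional space $U=T_xV+\mathbb Cv$ into the hyperplane annihilated by $\nabla h(Ax)$. By density, no null compression is injective on $U$.

If $U\not\subset Q$, this contradicts Lemma 2. If $U\subset Q$, take as rows of $A$ the complex conjugates of a basis of $U$. This is a null compression. It is injective on $U$, because the Hermitian Gram matrix of the basis is invertible. Both cases are contradictory, and the claim follows.

**Minimal variance.** For any real polynomial $N\times d$ matrix $G$, the rows of $G\Pi$ belong to $\mathcal W$. By the claim, there is a real harmonic inverse $T$ with
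$$B:=DT\circ m=B_0+G\Pi=J^++(G-J^+)\Pi,\qquad J^+=\mathcal F^{-1}J^T .$$
Expanding the polynomial $T$ in the noise gives
$$n\operatorname{Cov}_{\theta,\lambda}(T)=\lambda BB^T+O(1/n),$$
uniformly on compact sets.

By the Weierstrass theorem, we can choose $G_j\to J^+$ uniformly on compact subsets of $\mathbb R^N$. Let $j=j(n)$ grow so slowly that the remainder is at most $1/j$ for $|\theta|,\lambda\le j$. Since $J^+J^{+T}=\mathcal F^{-1}$, eq. (3.2) follows.

If $\det\mathcal F$ is constant, then $J^+$ is polynomial and we take $G=J^+$. Conversely, if one polynomial $T$ satisfies eq. (3.2), then $\det\mathcal F\,\det(BB^T)=1$. Both factors are polynomials, so both are constant. This completes the proof of Theorem 1. ∎

### 3.3 The threshold for generic models

The three regimes of the toy model persist in every dimension. Define
$$d_*=\begin{cases}2N,&D=2,\\ 2N+1,&D\ge3.\end{cases}$$
Call a closed ball $K\subset\mathbb R^N$ of positive radius *regular* if $m$ is injective on $K$ and $J$ has rank $N$ there. The best uniform bias on $K$ is
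$$\beta_n=\inf_T\ \sup_{\theta\in K,\ 0\le\lambda\le1}\big|\langle T\rangle_{\theta,\lambda}-\theta\big| ,$$
where $T$ ranges over estimators with mean squared error at most $1$ for these $\theta$ and $\lambda$.

**Theorem 2.** *Let $m$ be a generic model of degree $D\ge2$ with $d\ge N$. An exact measure exists if and only if $d\ge d_*$, and in that case $m$ has a harmonic inverse. For every regular ball $K$ and all sufficiently large $n$,*
$$\begin{aligned}c/n\le\ &\beta_n\le C/n &&\text{if }d=N,\\ e^{-Cn}\le\ &\beta_n\le e^{-cn}&&\text{if }N<d<d_*,\\ &\beta_n=0&&\text{if }d\ge d_*.\end{aligned}$$
*The constants depend on $m$ and $K$.*

App. A proves the cases $d<d_*$, where the obstruction to exactness is a pair of complex parameters with the same prediction. App. B proves the case $d\ge d_*$. That case needs its own argument, because the null compressions of sec. 3.1 do not exist at $d=d_*$.

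### 3.4 Parametrisation invariance

Ref. [1] also seeks invariance under reparametrisation. No positive measure can debias all parametrisations. If the posterior means of $\theta_1$ and $\theta_1^2$ were both unbiased, the posterior mean squared distance of $\theta_1$ from the truth would average to zero.

A local substitute is a single *complex* point, in the spirit of harmonic morphisms [18]. Here the model need not be polynomial.

**Proposition 4.** *Let $m$ be real analytic, with $J(\theta_0)$ of rank $N$. The following holds if and only if $d\ge2N$: near $m(\theta_0)$ there is a map $\hat\theta(y)\in\mathbb C^N$ such that $\hat\theta\circ m=\mathrm{id}$ near $\theta_0$, and $f\circ\hat\theta$ is harmonic for every holomorphic $f$.*

*Proof.* Suppose $d\ge2N$. At $\theta_0$, choose a real $d\times N$ matrix $E$ with $J^TE=0$ and $E^TE=\mathcal F$. Then $A=(J+iE)^T$ satisfies $AA^T=0$ and $AJ=\mathcal F$. By the inverse function theorem,
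$$A\,m(\hat\theta)=A\,y\tag{3.4}$$
defines $\hat\theta$ as a holomorphic function of $Ay$. Every $f\circ\hat\theta$ is then harmonic.

Conversely, harmonicity of $\hat\theta_\mu$ and $\hat\theta_\mu\hat\theta_\nu$ gives $\nabla\hat\theta_\mu\cdot\nabla\hat\theta_\nu=0$. At $m(\theta_0)$ these $N$ gradients are independent, since $D\hat\theta\,J=1$. Their span lies in its own orthogonal complement, so $N\le d-N$. ∎

For $f$ real on real parameters, cut off $\operatorname{Re}f(\hat\theta)$ outside a small ball around $m(\theta_0)$. By the mean value property, it passes the noiseless test near $\theta_0$, and its bias there is $O(e^{-cn})$ for all $\lambda\le1$.

## 4 Galaxy power spectra on many skies

To illustrate projection effects, ref. [1] reduces the one-loop power spectrum to
$$m_a(\theta)=\theta_\mu\theta_\nu P^{\mu\nu}(k_a),\qquad a=1,\dots,d,\tag{4.1}$$
with $\theta_1$ standing in for a cosmological amplitude. This model is not generic in the sense of Theorem 2, since $m(-\theta)=m(\theta)$. By Lemma 1, no finite-variance estimator of $\theta_1$ is unbiased on an open set at $\lambda=1$, even one contained in $\theta_1>0$.

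Ref. [1] also finds that the relative bias grows with the number of independently parametrised patches, or skies. This is an instance of the Neyman–Scott problem [19]. To prevent that growth, it is enough to have an exactly unbiased *equation* for the parameter, as in the corrected-score method [10]. Null compression supplies one without knowledge of the noise level.

**Corollary 5.** *Let $m$ be a polynomial model with $d\ge2N+2$, let $f(\theta)$ be a real polynomial, and let $K\subset\mathbb R^N$ be compact. Suppose that each $x\in m(K)$ is a smooth point of $V$, and that for each such $x$ we can write $f=p(m)/q(m)$ with polynomials $p,q$ and $q(x)\neq0$. Then there are real harmonic polynomials $T_0,T_1$ such that, for all $\theta\in K$ and $\lambda\ge0$,*
$$\langle T_1-f(\theta)\,T_0\rangle_{\theta,\lambda}=0,\qquad\langle T_0\rangle_{\theta,\lambda}\ge1 .$$

*Proof.* At each $x\in m(K)$, take $\gamma$ from Proposition 3 and put $\omega=\gamma q$. By compactness, finitely many $\omega_j$ have no common zero on $m(K)$. Let a bar denote conjugation of coefficients, and set
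$$w_0=\sum_j\gamma_jq_j\bar\omega_j,\qquad w_1=\sum_j\gamma_jp_j\bar\omega_j .$$
Then $w_0>0$ on $m(K)$ and $w_1\circ m=f\cdot(w_0\circ m)$. By eq. (3.1), both agree on $V$ with harmonic polynomials. Take real parts and rescale. ∎

Now fix the volume $n$ per sky. Consider $S$ independent skies described by $m$, with arbitrary parameters in $K$ sharing the value $f=f_\dagger$, and with unknown noise levels $\lambda_s\le\Lambda$. Define
$$\hat f=\frac{\sum_sT_1(y_s)}{\sum_sT_0(y_s)} .$$
The numerator of $\hat f-f_\dagger$ has mean zero and variance at most $CS$. The denominator has mean at least $S$ and variance at most $CS$. Chebyshev's inequality gives
$$\Pr\big(|\hat f-f_\dagger|>t/\sqrt S\big)\le C\,(t^{-2}+S^{-1}),$$
with $C$ independent of $S$. The error thus decreases as $S^{-1/2}$, however many nuisance parameters the added skies bring.

This applies to eq. (4.1) with generic templates, $d\ge2N+2$, $f=\theta_1^2$ and $0\notin K$. Indeed, the secant variety of the quadratic Veronese image of $\mathbb P^{N-1}$ has dimension $2N-2<d$. The forms $m_a$ therefore embed $\mathbb P^{N-1}$ in $\mathbb P^{d-1}$, as in app. B, and $V$ is smooth away from the origin. Where $m_a\ne0$, the regular function $\theta_1^2/m_a$ is a polynomial in the ratios $m_b/m_a$, which provides $p$ and $q$.

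## 5 Conclusions and discussions

For generic polynomial models with about twice as many data as parameters, one measure can serve both noiseless mocks and real data, with no bias at any data volume. We close with the scope of this result and some open directions.

- The exact measure depends on the full data vector, including the residuals. It is not a prior. The lower bounds of Theorem 2 apply to every estimator with the stated error bound, and so to every measure whose mean satisfies it.

- We assumed that the covariance is known up to its amplitude, and we used no informative prior. Realistic galaxy spectra are not polynomial in the cosmological parameters. For them, only the local construction of eq. (3.4) applies directly, provided they are analytic with a full-rank Jacobian and $d\ge2N$. We have not tested it on survey mocks.

- We give no useful bound on the degree of a harmonic inverse, and no rate in eq. (3.2). At small data volume the variance may be large. Asymptotic efficiency of exact estimators is proved only for $d\ge2N+2$.

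- For $d_*\le d\le2N+1$, we proved existence only for generic models. We do not know whether Theorem 1 extends to every model with $d=2N+1$.

## A Below the threshold

**Complex double points.** We show that for $d<d_*$ a generic model has $x\ne x'\in\mathbb C^N$ with $m(x)=m(x')$. Consider the functions
$$\theta_1^2,\qquad\theta_j\ \text{ and }\ \theta_1\theta_j\quad(2\le j\le N),$$
together with $\theta_1^3-\theta_1$ if $D\ge3$. There are $d_*-1$ of them, and they take equal values at $x=(1,0,\dots,0)$ and $x'=-x$.

At this pair, the differentials of $m(x)-m(x')$ are proportional to $dx_\mu+dx'_\mu$ for all $\mu$, to $dx_j-dx_j'$ for $j\ge2$, and, if $D\ge3$, to $dx_1-dx_1'$. They are independent. Keep any $d$ of the functions as a model. By the implicit function theorem, every nearby complex model also has a double point.

The models with a double point form a constructible set, by Chevalley's theorem. Since this set has nonempty interior, it contains the complement of a proper algebraic subset. A double point rules out condition (ii) of Theorem 1, so no exact estimator exists.

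**Exponential lower bound.** Centre $K$ at the origin, and let $T$ be an estimator allowed in the definition of $\beta_n$, with uniform bias $\beta$. With $g$ from Lemma 1, the entire map $e(\theta)=g(m(\theta))-\theta$ satisfies
$$\sup_K|e|\le\beta,\qquad e(x)-e(x')=x'-x .$$

Choose $\rho$ so that the complex ball of radius $\rho$ contains $K$, $x$ and $x'$. There is $L\ge1$ such that every polynomial $p$ of degree at most $k$ satisfies
$$|p(x)|,\ |p(x')|\le L^k\sup_K|p| .$$
This follows from Bernstein's growth inequality for polynomials bounded on an interval, applied one variable at a time on a cube inside $K$.

By Lemma 1, $|e|\le M:=e^{C_1n}$ on the complex ball of radius $2L\rho$. By Cauchy's estimates, its Taylor polynomial of degree $k$ approximates it within $M(2L)^{-k}$ on the ball of radius $\rho$. Hence
$$\tfrac12|x-x'|\le L^k\beta+2M\,2^{-k}.$$
Taking $k=\lceil C_2n\rceil$ with $C_2$ large gives $\beta\ge e^{-Cn}$.

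**Exponential upper bound.** Let $d>N$. The model embeds a slightly larger ball than $K$. The best fit $\theta_*(y)$ within that ball is analytic near $m(K)$.

The normal bundle over a ball is trivial. It has an analytic nowhere-vanishing section $\nu$, obtained by approximating a continuous one by a polynomial and projecting. Near $m(K)$, the equation
$$\nu(\theta_*(y))\cdot\big(y-m(\theta_*(y))\big)=0$$
defines an analytic hypersurface containing $m(K)$, since its gradient on $m(K)$ is $\nu$.

The Laplacian has no real characteristics. The Cauchy–Kovalevskaya theorem therefore gives a harmonic $T$, near $m(K)$, with the same Cauchy data as $\theta_*$ on this hypersurface. Keep $T$ on a small closed $\epsilon$-neighbourhood of $m(K)$ and set it to zero elsewhere. Its mean squared error is $O(1/n)$. By the mean value property, its bias is at most $C\Pr(|z|^2>n\epsilon^2)$, which is at most $e^{-cn}$ for large $n$.

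**No residuals.** Let $d=N$. The local inverse $m^{-1}$, cut off in the same way, has bias and mean squared error $O(1/n)$ by Taylor's theorem.

For the lower bound, differentiate $m(m^{-1}(y))=y$ twice to get
$$(\nabla^2m^{-1})\circ m=-J^{-1}\mathcal F^{-1}_{\nu\rho}\,\partial_{\nu\rho}m .$$
The right-hand side is rational in $\theta$ and in the coefficients of $m$. It is nonzero at $\theta=0$ for $m_\mu=\theta_\mu+\theta_\mu^2$. For generic $m$, it is therefore nonzero at some interior point $\theta_0$ of $K$.

The set $m(K)$ contains a ball around $m(\theta_0)$. If $T$ has uniform bias $\beta$, the case $\lambda=0$ forces $|T-m^{-1}|\le\beta$ on that ball. At $\lambda=1$, data outside the ball contribute $O(e^{-cn})$ to the bias, by Cauchy–Schwarz. Thus
$$\beta\ge\big|\langle T\rangle_{\theta_0,1}-\theta_0\big|\ge\frac1{2n}\big|\nabla^2m^{-1}(m(\theta_0))\big|-\beta-O(n^{-2}),$$
and $\beta\ge c/n$.

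## B At the threshold

Extra data can be ignored, so we take $d=d_*$.

**Reduction to one example.** Let $Y_k$ be the complex polynomials in $y$ of degree at most $k$, and $\Theta_k$ those in $\theta$ of degree at most $Dk$. For a complex symmetric matrix $\Sigma$ and a complex model $m$, define
$$\Phi_{\Sigma,m}:Y_k\to Y_{k-2}\oplus\Theta_k,\qquad T\mapsto(\Sigma_{ab}\partial_a\partial_bT,\ T\circ m).$$
It suffices to find one triple $(\Sigma,m,k)$, with $k\ge1$, for which this map is onto.

To see this, note that surjectivity is an open condition. We may therefore perturb $\Sigma$ to an invertible matrix $LL^T$. Substituting $T(Ly)$ for $T(y)$ shows that $\Phi_{1,L^{-1}m}$ is onto. Some maximal minor of $\Phi_{1,m}$ is thus a nonzero polynomial in the coefficients of $m$. For generic real $m$, we can then solve $\Phi_{1,m}T_\mu=(0,\theta_\mu)$, which is eq. (2.3).

The advantage is that $\Sigma$ may be degenerate. We first use $\Sigma_{ab}\partial_a\partial_b=\partial_d^2$, assuming
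$$2(d-1)>3N.\tag{B.1}$$
This covers all cases except $D=2$ with $N\le2$.

**An embedding and a projection.** On $\mathbb P^N$, with homogenising coordinate $t$, let $s_0=t^D$ and let $s_1,\dots,s_d$ be generic forms of degree $D$.

The secant variety of the Veronese image of $\mathbb P^N$ is irreducible, of dimension at most $2N+1$. For $D=2$ it consists of the symmetric matrices of rank at most two and has dimension $2N$. In both cases its section by the hyperplane $s_0=0$ has dimension at most $d_*-1$, so the $d_*$ further generic hyperplanes leave nothing. Projection from a centre disjoint from the secant variety is a closed embedding. Hence $[s_0:\dots:s_d]$ is a closed embedding.

Since $d-1\ge N$, the forms $s_0,\dots,s_{d-1}$ have no common zero. They define a finite morphism
$$\phi=[s_0:\dots:s_{d-1}]:\mathbb P^N\to\mathbb P^{d-1}.$$
Each scheme-theoretic fibre of $\phi$ embeds in an affine line, with coordinate $s_d/s_a$ for any $a<d$ such that $s_a$ does not vanish on it.

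**The fibres have length at most two.** Otherwise some fibre contains a curvilinear subscheme $\xi$ of length three, on which $s_0,\dots,s_{d-1}$ span a one-dimensional space. Forms of degree $D\ge2$ restrict onto the three-dimensional space of sections on any such $\xi$. A curvilinear component of length $\ell$ at a given point depends on $(\ell-1)(N-1)$ parameters. There are two cases.

- If $s_0|_\xi\ne0$, then $\xi$ depends on at most $3N$ parameters. Proportionality to $s_0|_\xi$ imposes $2(d-1)$ independent conditions on $s_1,\dots,s_{d-1}$.

- If $s_0|_\xi=0$, then $\xi$ is supported on $t=0$ and depends on at most $3N-3$ parameters. The restrictions of $s_1,\dots,s_{d-1}$ form a $3\times(d-1)$ matrix of rank at most one, a condition of codimension $2(d-2)$.

By eq. (B.1), the conditions outnumber the parameters in both cases. Generic forms therefore admit no such $\xi$.

**Surjectivity.** On each fibre, the functions $1$ and $s_d/s_a$ now span all functions. By Nakayama's lemma, the map of sheaves on $\mathbb P^{d-1}$
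$$(1,s_d):\ \mathcal O\oplus\mathcal O(-1)\to\phi_*\mathcal O_{\mathbb P^N}$$
is onto. By Serre vanishing [16, III.5.2], its twist by $\mathcal O(k)$ is onto on global sections for large $k$. Every form of degree $Dk$ is thus
$$p(s_0,\dots,s_{d-1})+s_d\,q(s_0,\dots,s_{d-1}),$$
with $p$ and $q$ forms of degrees $k$ and $k-1$.

Set $t=1$ and $m_a=s_a$. Then every element of $\Theta_k$ is $T\circ m$ for some $T\in Y_k$ with $\partial_d^2T=0$. Since $\partial_d^2:Y_k\to Y_{k-2}$ is also onto, so is $\Phi_{\Sigma,m}$.

**The two remaining cases.** For $D=2$ and $N=1$, take $m=(\theta,\theta^2)$ and $k=1$, with $Y_{-1}=0$.

For $D=2$ and $N=2$, take $k=3$, the operator $\partial_1^2+\partial_4^2$, and
$$m(u,v)=(u,\ v+u^2,\ uv,\ v^2).$$
The products of at most two components are
$$1;\quad u;\quad u^2,\ v+u^2;\quad uv,\ uv+u^3;\quad v^2,\ u^2v,\ (v+u^2)^2;$$
$$uv^2,\ uv^2+u^3v;\quad u^2v^2,\ v^3+u^2v^2;\quad uv^3;\quad v^4 .$$
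They span all polynomials of degree at most four. Multiplying by $1,u,uv,v^2$ gives every monomial of degree at most six except $u^6$, and $u^6=u^4(v+u^2)-u^4v$. So $Y_3\to\Theta_3$ is onto.

Finally, the following cubics vanish on the model.

| Cubic | Image under $\partial_1^2+\partial_4^2$ |
|---|---|
| $y_3-y_1y_2+y_1^3$ | $6y_1$ |
| $y_4-y_2^2+y_1y_3+y_1^2y_2$ | $2y_2$ |
| $y_1y_4-y_2y_3+y_1^2y_3$ | $2y_3$ |
| $y_1^2y_4-y_3^2$ | $2y_4$ |
| $y_4^2-y_2^2y_4+y_2y_3^2+y_1y_3y_4$ | $2$ |

Their images span $Y_1$, so $\Phi_{\Sigma,m}$ is onto. Hence generic models with $d\ge d_*$ have a harmonic inverse. Its mean squared error is $O(1/n)$ on $K$, so $\beta_n=0$ for large $n$. This completes the proof of Theorem 2. ∎
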